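# Divergence and Lower Bounds for the Greedy Block Gauss-Seidel–Kaczmarz Method on Factorized Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The GBRGS-RK method solves $UVx=b$ by interlacing two greedy block iterations, each linearly convergent on its own. We study the limits of its convergence theory in exact arithmetic, assuming that $U$ has full column rank and the inner subsystem is consistent. The method is well defined and convergent for all such $U$, $b$ and all admissible starting points exactly when the null space of $V^T$ contains no vector that is flat for the greedy rule. With high probability, a Gaussian $k\times n$ matrix $V$ passes this test if $k\le(1+c)n$. If $Cn\le k\le e^{cn}$, then with high probability the method diverges exponentially for some nearly orthogonal $U$ and some starting point. For one explicit $18\times8$ matrix $V$, it diverges from the zero start on an open set of factors $U$ and solutions. For $V$ of full row rank and fixed $U$, it needs $O(\kappa_F^2\ln\kappa_F)$ iterations to reach a fixed tolerance, where $\kappa_F$ is the scaled condition number of $V$. We attain this order on systems where the non-greedy RGS-RK method needs $O(1)$ iterations. Capping the inner step length restores linear convergence.

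**Keywords:** factorized linear system, greedy block Kaczmarz, greedy block Gauss-Seidel, Polyak step, divergence, lower bound

**MSC:** 15A06, 65F10, 65F20

## 1. Introduction

We are concerned with the least squares solution of

$$UVx=b,\qquad U\in\mathbb R^{m\times k},\quad V\in\mathbb R^{k\times n},\tag{1}$$

when the product $UV$ is not to be formed. An interlaced method alternates a step on the outer subsystem

$$Uy=b\tag{2}$$

with a step on the inner subsystem

$$Vx=y,\tag{3}$$

where $y$ is the current outer iterate.

Ma, Needell and Ramdas [1] introduced such methods. They proved linear convergence for $k<\min(m,n)$ and noted that their result extends to consistent systems with $n<k<m$. Zhao et al. [2] combined randomized Gauss-Seidel and Kaczmarz steps in the RGS-RK method, and greedy [3] and average block [4] variants followed. Zhang, Wu and Wei [5] proposed the greedy block version, GBRGS-RK. It uses the threshold of Bai and Wu [6] and the pseudoinverse-free block steps of [7, 8].

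Theorem 2 of [5] asserts linear convergence when $U$ and $V$ have full column rank. The experiments there use $k<n$, where the natural assumption is that $V$ has full row rank. We treat both cases.

The inner step of GBRGS-RK is a Polyak step [9] that takes the minimal block residual to be zero. Orabona and D'Orazio [10] showed that a Polyak step with a fixed underestimate of the minimum has unstable fixed points and can cycle. This is the closest earlier result that we know of. It does not settle the interlaced case, where the underestimate tends to zero geometrically and the method itself generates the blocks and the right-hand sides.

Our results are the following.

- Theorem 1 characterizes the matrices $V$ for which the method is always well defined and convergent.
- Theorem 2 concerns full row rank. For fixed $U$, it determines the worst-case order in $\kappa_F(V)$ of the peak error and of the iteration count.
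- Theorem 3 and Corollary 1 give exponential divergence for most Gaussian $V$ with $Cn\le k\le e^{cn}$. The factor $U$ and the starting point are chosen to suit $V$.
- Theorem 4 gives exponential divergence from the zero start for one fixed $V$ and an open set of $(U,x_\star)$. For $n=1$, Theorem 5 gives nonconvergence on an open set of $(U,V,x_\star)$.

Thus [5, Theorem 2] is false as stated, even when (3) is consistent.

Section 2 fixes notation and recalls the method. Section 3 contains the theorems and proofs. Section 4 works out two small examples, and Section 5 concludes.

## 2. Notation and preliminaries

Vector norms are Euclidean. For a matrix $M$, let $\sigma_{\min}(M)$ be its smallest nonzero singular value, and set

$$\kappa(M)=\|M\|_2/\sigma_{\min}(M),\qquad \kappa_F(M)=\|M\|_F/\sigma_{\min}(M).$$

We write $r^i$ and $r^S$ for entries and subvectors, $\mathbf e_i$ for coordinate vectors and $\mathbf 1$ for the vector of ones. The rows of $V$ are $v_i^T$, and $V_S$ is the row submatrix indexed by $S$.

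**Standing assumptions.** The matrix $U$ has full column rank, $V$ has no zero row, $y_\star=U^\dagger b$ lies in $\operatorname{range}(V)$, and $x_0\in\operatorname{range}(V^T)$. Such data are called *admissible*. The least norm least squares solution of (1) is then $x_\star=V^\dagger y_\star$. The *zero start* is $x_0=0$, $y_0=0$. As in [5], we put $\mathrm{RES}_t=\|x_t-x_\star\|^2/\|x_\star\|^2$.

Given weights $\pi_i>0$ and a nonzero $r\in\mathbb R^k$, the *score* of index $i$ is $|r^i|^2/\pi_i$. The greedy rule selects the indices whose score is at least the threshold

$$\frac12\left(\max_i\frac{|r^i|^2}{\pi_i}+\frac{\|r\|^2}{\sum_i\pi_i}\right).\tag{4}$$

The second term in parentheses is the weighted mean of the scores. The *greedy part* of $r$ keeps the selected entries and sets the others to zero.

**Algorithm 1** The GBRGS-RK method [5, Algorithm 6]

For $t=1,2,\ldots$, do:

1. Let $\psi_t$ be the greedy part of $U^T(b-Uy_{t-1})$ for the weights $\|U_{:,j}\|^2$.
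2. Set $y_t=y_{t-1}+\dfrac{\|\psi_t\|^2}{\|U\psi_t\|^2}\psi_t$.
3. Let $\eta_t$ be the greedy part of $r_t=y_t-Vx_{t-1}$ for the weights $\|v_i\|^2$.
4. Set $x_t=x_{t-1}+\alpha_tV^T\eta_t$, where $\alpha_t=\|\eta_t\|^2/\|V^T\eta_t\|^2$.

A step with zero residual is skipped. The method *breaks down* if $\eta_t\ne0$ and $V^T\eta_t=0$.

Put $G=U^TU$, $c_t=y_\star-y_t$ and $d_t=x_\star-x_t$. The outer and inner residuals at step $t$ are $Gc_{t-1}$ and $r_t=Vd_{t-1}-c_t$. So the errors depend only on $G$, $V$, $c_0$ and $d_0$, and they scale with $(c_0,d_0)$. Any example below can be made inconsistent by taking $m>k$ and adding to $b$ a nonzero vector of $\ker U^T$.

A selection is *strict* if no score equals the threshold. We use three elementary facts.

- **(F1)** A selected score is at least the weighted mean, and it exceeds half the largest score.
- **(F2)** A strict selection is unchanged by small changes in the residual and the weights. If its denominator is nonzero, the step is then a smooth function of the data.
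- **(F3)** If the outer rule selects $S$ and $G_{S,S}$ is a multiple of the identity, then $(Gc_t)^S=0$.

Call $\eta\ne0$ *flat* if the greedy rule applied to $\eta$ selects its whole support, and *strictly flat* if this selection is strict. The weights are $\|v_i\|^2$ unless stated otherwise.

Every greedy part is flat, because deleting the unselected entries cannot raise (4). By (F1), the nonzero entries of flat unit vectors are bounded away from zero, so these vectors form a compact set. Define

$$\lambda(V)=\min\{\|V^T\eta\|:\ \eta\text{ flat},\ \|\eta\|=1\}.$$

Coordinate vectors are flat, so $\lambda(V)\le\min_i\|v_i\|$. If $V$ has full row rank, then $\lambda(V)\ge\sigma_{\min}(V)$.

## 3. Convergence and divergence of the GBRGS-RK method

We begin with an upper bound for a capped step. Capping is the usual safeguard for Polyak steps [11].

**Lemma 1** Let $\bar\alpha\ge1/\min_i\|v_i\|^2$, and replace $\alpha_t$ in Algorithm 1 by $\min\{\alpha_t,\bar\alpha\}$, where a zero denominator gives $\alpha_t=\infty$. For all admissible data,

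$$\|d_t\|^2\le\vartheta^t\|d_0\|^2+3\bar\alpha\,\kappa(U)^2\|c_0\|^2\sum_{j=1}^t\vartheta^{t-j}\rho^j,\tag{5}$$

with $\vartheta=1-\frac14\kappa_F(V)^{-2}$ and $\rho=1-\kappa_F(U)^{-2}$.

**Proof.** Let $S$ be the inner block and $\alpha$ the capped step length. Then $\alpha\ge\|V_S\|_F^{-2}$, and (F1) gives $\|\eta_t\|^2\ge\|V_S\|_F^2\|r_t\|^2/\|V\|_F^2$. Since $d_{t-1}\in\operatorname{range}(V^T)$,

$$\alpha\|\eta_t\|^2\ge\frac{\|r_t\|^2}{\|V\|_F^2}\ge\frac{\frac12\sigma_{\min}^2(V)\|d_{t-1}\|^2-\|c_t\|^2}{\|V\|_F^2}.\tag{6}$$

We also have $\eta_t^TVd_{t-1}=\|\eta_t\|^2+\eta_t^Tc_t$ and $\alpha\|V^T\eta_t\|^2\le\|\eta_t\|^2$. Hence

$$\|d_t\|^2\le\|d_{t-1}\|^2-\alpha\|\eta_t\|^2-2\alpha\eta_t^Tc_t.\tag{7}$$

Using (6) and $2|\eta_t^Tc_t|\le\frac12\|\eta_t\|^2+2\|c_t\|^2$, we get

$$\|d_t\|^2\le\vartheta\|d_{t-1}\|^2+3\bar\alpha\|c_t\|^2.$$

This also holds for a skipped step, where $Vd_{t-1}=c_t$.

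By (F1), an outer step lowers $\|Uc_{t-1}\|^2$ by

$$\frac{\|\psi_t\|^4}{\|U\psi_t\|^2}\ge\frac{\|Gc_{t-1}\|^2}{\|U\|_F^2}\ge\frac{\|Uc_{t-1}\|^2}{\kappa_F(U)^2}.$$

Thus $\|c_t\|^2\le\kappa(U)^2\rho^t\|c_0\|^2$, and (5) follows by induction. □

**Theorem 1** For a matrix $V$ without zero rows, the following are equivalent.

(i) $\lambda(V)>0$, that is, $\ker V^T$ contains no flat vector.

(ii) For all admissible $U,b,x_0,y_0$, Algorithm 1 never breaks down and $x_t\to x_\star$.

When these hold, Algorithm 1 satisfies (5) with $\bar\alpha=\lambda(V)^{-2}$.

**Proof.** Under (i) we have $\alpha_t\le\lambda(V)^{-2}$. This cap is therefore never active, and Lemma 1 applies.

Conversely, let $\eta\in\ker V^T$ be flat. Take $U=I$, $d_0=\eta^1v_1/\|v_1\|^2$ and $a=Vd_0-\eta$. Then $a^1=0$, and $a\ne0$ because $\eta\perp\operatorname{range}(V)$. Put $c_0=a+2\|a\|\mathbf e_1$. The outer rule selects $\{1\}$ and gives $c_1=a$. Hence $r_1=\eta$, and the method breaks down. □

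**Remark 1** The proof of [5, Theorem 2] uses $\|V_S^Tr_t^S\|\ge\sigma_{\min}(V_S)\|r_t^S\|$ to obtain its estimate (14). This is valid when $r_t^S\in\operatorname{range}(V_S)$, and so whenever $V$ has full row rank. For dependent rows it can fail, since $y_t$ need not lie in $\operatorname{range}(V)$ although its limit does.

Now fix $U$, let $V$ have full row rank, and use the zero start. With $\bar\alpha=\lambda(V)^{-2}$ we have $\bar\alpha\|c_0\|^2\le\kappa(V)^2\|x_\star\|^2$. The sum in (5) is $O(\vartheta^{t/2}+\rho^{t/2})$. Therefore $\sup_t\mathrm{RES}_t=O(\kappa(V)^2)$, and a tolerance $\epsilon\le1/2$ is reached in $O(\kappa_F(V)^2\ln(\kappa_F(V)/\epsilon))$ iterations. The next theorem shows that, for fixed $\epsilon$, both orders are attained.

**Theorem 2** Let $0<\sigma\le1/10$, $U=\operatorname{diag}(2,1,8,4)$, and

$$V=\begin{pmatrix}1&\sigma&0&0\\1&-\sigma&0&0\\2&0&1&0\\0&0&1&\sigma\end{pmatrix},\qquad x_\star=(4,0,-3,0)^T,\qquad b=UVx_\star.$$

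Then $\kappa(V)$ and $\kappa_F(V)$ are of order $1/\sigma$. From the zero start, Algorithm 1 satisfies

$$\mathrm{RES}_3\ge\frac4{25\sigma^2},\qquad \mathrm{RES}_t\ge\frac4{25}\quad\text{for all }t\le\frac{\ln(1/\sigma)}{3\sigma^2}.$$

In contrast, for every $\epsilon>0$ there is a $T$ such that RGS-RK from the zero start has $\mathbb E\,\mathrm{RES}_T<\epsilon$ for all sufficiently small $\sigma$.

**Proof.** Direct calculation gives $\|V\|_F^2=8+3\sigma^2$ and $\|V^{-1}\|_F^2=\frac72+\frac9{2\sigma^2}$. This proves the claim on condition numbers.

We have $y_\star=(4,4,5,-3)^T$, and the initial outer scores are $64,16,1600,144$. By (F1) and (F3), the outer iteration makes coordinates $3,4,1,2$ exact, one per step and in this order.

The first inner step uses row 3 and gives $x_1=(2,0,1,0)^T$. Next $r_2=(-2,-2,0,-4)^T$, so only row 4 is selected. With $\zeta=4\sigma^2/(1+\sigma^2)$, we obtain

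$$d_2=(2,0,-\zeta,\zeta/\sigma)^T,\qquad r_3=(2,-2,4-\zeta,0)^T.$$

In $r_3$, rows 1 and 2 share the largest score, which exceeds $3.96$. The mean score exceeds $2.9$, and row 3 has score at most $3.2$. So the block is $\{1,2\}$, and $x_3=x_2+(2/\sigma)\mathbf e_2$.

Put $\theta=(1-\sigma^2)/(1+\sigma^2)$. We claim that, as long as $\theta^j\ge\sigma$,

$$d_{3+j}=\bigl(2(-\theta)^j,\ -2\theta^j/\sigma,\ -\zeta,\ \zeta/\sigma\bigr)^T.\tag{8}$$

This holds for $j=0$. Assume it for $j$. Since $y_t=y_\star$ for $t\ge4$, the next residual is $Vd_{3+j}$. One of rows 1 and 2 has score $16\theta^{2j}/(1+\sigma^2)$. The other has score zero, as does row 4. Since $\zeta\le0.4\,\theta^j$, row 3 has score at most $(4.4\,\theta^j)^2/5<4\theta^{2j}$. So a single row is selected, and the projection onto its hyperplane gives (8) for $j+1$.

The stated bounds follow from (8), from $\ln(1/\theta)\le3\sigma^2$, and from $\|d_t\|\ge2$ for $t\le2$.

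For RGS-RK, first set $\sigma=0$, so that $x_\star\in\operatorname{range}(V^T)$ still holds. Each outer coordinate becomes exact when first sampled, so $\mathbb E\|c_t\|^2\to0$ geometrically. A randomized Kaczmarz step satisfies

$$\mathbb E\|d_t\|^2=\mathbb E\|d_{t-1}\|^2+\frac{\mathbb E\|c_t\|^2-\mathbb E\|Vd_{t-1}\|^2}{\|V\|_F^2}.$$

Hence $\mathbb E\,\mathrm{RES}_T<\epsilon$ for some $T$. For this $T$, the expectation is a finite sum of functions continuous at $\sigma=0$. □

Appending a zero row to $U$ and a zero column to $V$ gives the same result with $k<\min(m,n)$.

We turn to dependent rows. Theorem 1 only exhibits a breakdown. The next theorem gives unbounded iterates with every step well defined.

**Theorem 3** Let $V$ have full column rank. Suppose that some $\eta\in\ker V^T$, with support $S$, is strictly flat both for the weights $\|v_i\|^2$ and for equal weights. Suppose also that $|S|\le k-3$, that $V_S$ has rank $n$, and that some $l\notin S$ satisfies

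$$|v_l^Tv_i|^2<\tfrac12\|v_l\|^2\|v_i\|^2\qquad(i\ne l).\tag{9}$$

Then for every sufficiently small $\gamma>0$ there is a $U$ with $\kappa(U)^2=(1+\gamma)/(1-\gamma)$ and the following property. For every admissible $b$, there are starting points with $x_0=x_\star$ and $y_0$ arbitrarily close to $y_\star$ for which Algorithm 1 never breaks down, and

$$\|y_t-y_\star\|=O(\gamma^t),\qquad\|x_t-x_\star\|=\Omega(\gamma^{-t})\quad\text{for odd }t.$$

**Proof.** Normalize $\|\eta\|=1$. Since $V_S$ has rank $n$, there is a vector $\xi$ supported on $S$ with $V^T\xi=v_l$. Subtract a multiple of $\eta$ and rescale. Then $\xi$ is a unit vector, $\xi\perp\eta$, and $V^T\xi$ is a nonzero multiple of $v_l$.

Choose two indices $i,j\notin S\cup\{l\}$. Put $q=(\mathbf e_i+\mathbf e_j)/\sqrt2$, $q'=(\mathbf e_i-\mathbf e_j)/\sqrt2$, and take $U$ with

$$G=I-\gamma(\eta q^T+q\eta^T)-\gamma^3(\xi q'^T+q'\xi^T).$$

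The eigenvalues of $G$ are $1$, $1\pm\gamma$ and $1\pm\gamma^3$. It has unit diagonal, and its principal submatrices on $S$ and on $\{i,j\}$ are identities.

For small $h>0$, define

$$\phi_t=\begin{cases}\gamma^t\eta+h\gamma^{3t}\xi,&t\text{ odd},\\ \gamma^tq+h\gamma^{3t}q',&t\text{ even}.\end{cases}$$

Then $G\phi_t=\phi_t-\phi_{t+1}$. Start from $c_0=\phi_0+\phi_1$ and $d_0=0$.

If $c_t=\phi_t+\phi_{t+1}$, the outer residual is $\phi_t-\phi_{t+2}$. This is a multiple of $\eta+O(h)\xi$ or of $q+O(h)q'$, uniformly in $t$. By (F2), its whole support is selected, and the step length is one. Hence $c_{t+1}=\phi_{t+1}+\phi_{t+2}$, and the formula for $c_t$ holds for all $t$.

Let $t$ be odd and suppose $d_{t-1}=0$. Then $r_t=-\gamma^t(\eta+O(\gamma+h))$. For small $\gamma$ and $h$, the inner rule selects $S$, so $\eta_t=-\phi_t$. Since $V^T\phi_t=h\gamma^{3t}V^T\xi\ne0$, the step is defined. The new error $d_t$ is a multiple of $v_l$, and

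$$\|d_t\|=\frac{\|\phi_t\|^2}{\|V^T\phi_t\|}\ge\frac{\gamma^{-t}}{h\|V^T\xi\|}.$$

At the next step, $\|c_{t+1}\|/\|d_t\|=O(h)$. By (9) and (F2), only row $l$ is selected. As $c_{t+1}^l=0$, this gives $d_{t+1}=0$ and completes the induction. Scaling $c_0$ brings $y_0$ arbitrarily close to $y_\star$. □

**Corollary 1** There are absolute constants $c,C>0$ such that a matrix $V\in\mathbb R^{k\times n}$ with independent standard normal entries has the following properties with probability at least $1-Ce^{-cn}$.

(a) If $k\le(1+c)n$, then $\lambda(V)>0$.

(b) If $Cn\le k\le e^{cn}$, then $V$ satisfies the hypotheses of Theorem 3.

**Proof.** We use standard Gaussian concentration bounds [12].

(a) For $k\le n$, the matrix has full row rank almost surely. Let $n<k\le(1+\beta)n$, where $\beta$ is a small absolute constant. Outside an event of exponentially small probability, every $\|v_i\|^2/n$ lies in $[1-\beta,1+\beta]$ and any $n$ rows are independent.

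A flat $\eta\in\ker V^T$ then has more than $n$ nonzero entries. Scale it so that its smallest nonzero score is $1/n$. Its mean score is at least $(1-O(\beta))/n$, so flatness bounds its largest score by $(1+O(\beta))/n$. Hence some $s\in\{\pm1\}^k$ satisfies $\|s-\eta\|^2\le C_1\beta k$, with $C_1$ absolute. If $P$ is the orthogonal projector onto $\operatorname{range}(V)$, then $\|Ps\|^2/k\le C_1\beta$.

For fixed $s$, the ratio $\|Ps\|^2/k$ is distributed as $\sum_{i\le n}g_i^2/\sum_{i\le k}g_i^2$, with independent standard normal $g_i$. We have $\Pr(\chi_k^2>9k)\le e^{-2k}$, and $\Pr(\chi_n^2\le an)\le(ea)^{n/2}$ for $0<a<1$. So such an $s$ exists with probability at most

$$2^k\bigl(e^{-2k}+(18eC_1\beta)^{n/2}\bigr).$$

This is exponentially small when $\beta$ is small enough.

(b) Let $S$ consist of the first $N=\lfloor k/4\rfloor$ indices. Gordon's inequality [13] gives

$$\mathbb E\min_{\|z\|=1}\|V_Sz\|_1\ge N\sqrt{2/\pi}-\sqrt{Nn},$$

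and this minimum is a $\sqrt N$-Lipschitz function of $V_S$. For suitable $c$ and $C$, outside an event of exponentially small probability, we therefore have

$$\min_{\|z\|=1}\|V_Sz\|_1\ge\frac N2,\qquad 19\|V_S^T\mathbf 1\|\le38\sqrt{Nn}\le\frac N2.$$

By a union bound, we may also assume that $\|v_i\|^2/n\in[0.99,1.01]$ for all $i$, and that (9) holds for $l=k$.

The convex set $V_S^T[-1,1]^N$ has support function $\|V_Sz\|_1$, so it contains the ball of radius $N/2$. Thus $V_S^Ta=-19V_S^T\mathbf 1$ for some $a\in[-1,1]^N$. Define $\eta^S=(19\cdot\mathbf 1+a)/20$, with zeros elsewhere. Then $V^T\eta=0$ and $\eta^S\in[0.9,1]^N$.

For the weights $\|v_i\|^2$, the nonzero scores of $\eta$ exceed $0.8/n$ and the threshold is below $0.64/n$. For unit weights, the nonzero scores are at least $0.81$ and the threshold is at most $0.625$. So $\eta$ is strictly flat in both senses. The first inequality above also shows that $V_S$ has rank $n$. □

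Theorem 3 tunes $U$ and the starting point to $V$. We now construct failures from the zero start that survive every small perturbation of $U$ and $x_\star$. They rest on two lemmas. The first says that certain block steps are inversions in a sphere, followed by a change of sign. A related scalar map appears in [10, Proposition 3].

**Lemma 2** Suppose the inner rule selects $S$ at step $t$, and $V_S^TV_S=\mu P$ for some $\mu>0$ and some orthogonal projector $P$. Put

$$p=V_S^Tc_t^S/\mu,\qquad R^2=\|c_t^S-V_Sp\|^2/\mu,\qquad a=Pd_{t-1}-p.$$

If $a\ne0$, then the step is defined, $(I-P)d_t=(I-P)d_{t-1}$, and

$$Pd_t-p=-R^2a/\|a\|^2.\tag{10}$$

**Proof.** The decomposition $r_t^S=V_Sa-(c_t^S-V_Sp)$ is orthogonal. Hence $\|\eta_t\|^2=\mu(\|a\|^2+R^2)$ and $V^T\eta_t=\mu a$. It follows that $d_t=d_{t-1}-(1+R^2/\|a\|^2)a$. □

The second lemma provides outer iterations that alternate between two blocks forever.

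**Lemma 3** Split $\{1,\ldots,k\}$ into nonempty sets $J$ and $K$. For $s\in\{\pm1\}^J$ and $\omega>0$, put

$$G_\gamma=\begin{pmatrix}I&-\gamma s\mathbf 1^T\\-\gamma\mathbf 1s^T&\omega I\end{pmatrix}.$$

Let $\hat y$ satisfy $\hat y^K=z\mathbf 1$ with $z\ne0$. Assume that the outer rule strictly selects $J$ when $G=G_0$ and $c_0=\hat y$.

For every $\delta\in(0,1)$ and all sufficiently small $\gamma>0$, the following holds for $y_0=0$ and all $(G,y_\star)$ in a neighborhood of $(G_\gamma,\hat y)$. The outer rule selects $J$ at odd steps and $K$ at even steps. For odd $t$, the numbers $w_t=s^Tc_t^J/|J|$ and $z_t=\mathbf 1^Tc_t^K/|K|$ satisfy $w_t\ne0$, $z_t/z>0$, and

$$\|c_t^J-w_ts\|<\delta|w_t|,\quad\|c_t^K-z_t\mathbf 1\|<\delta|z_t|,\quad|w_t|<\delta|z_t|,\quad\|c_{t+1}^K\|<\delta|w_t|.\tag{11}$$

**Proof.** First take $(G,y_\star)=(G_\gamma,\hat y)$ with $\gamma$ small, and put $\nu=\gamma^2|J||K|/\omega$. By (F2) and (F3), the first step gives $c_1=z(\gamma|K|s,\mathbf 1)$.

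The residual now vanishes on $J$ and is a nonzero constant on $K$. So $K$ is strictly selected, and $c_2=z(\gamma|K|s,\nu\mathbf 1)$. In the same way, $J$ is strictly selected next, and $c_3=\nu c_1$. For small $\gamma$, all the stated conditions hold at $t=1$.

Choose a small closed ball $B$ in the unit sphere, centered at $c_1/\|c_1\|$. From every error in $B$, the next two selections are strictly $K$ and $J$, and the stated conditions hold. By (F3), the first of these steps makes the $K$-part a multiple of $\mathbf 1$, and the second makes the whole error a positive multiple of $c_1$. Thus the two-step map on directions sends all of $B$ to its center.

By (F2) and compactness, for $G$ near $G_\gamma$ the selections and inequalities persist on $B$, and the two-step map sends $B$ into $B$. For $(G,y_\star)$ near $(G_\gamma,\hat y)$, the direction of $c_1$ lies in $B$. Induction and homogeneity finish the proof. □

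Since $c_{t+2}^K=c_{t+1}^K$ for odd $t$, (11) gives $|z_{t+2}|\le\delta^2|z_t|$. In particular, $w_t=O(\delta)$ for odd $t$, and $c_t=O(\delta)$ for $t\ge2$, uniformly in $t$.

**Theorem 4** Let $V\in\mathbb R^{18\times8}$ consist of two copies of $I_8$ followed by the rows

$$v_{17}^T=\left(4,-\tfrac32,-\tfrac32,-\tfrac32,-\tfrac32,0,0,0\right),\qquad v_{18}^T=(7,3,3,3,3,-7,-7,-7).$$

Then $\kappa(V)<12$. For every $m\ge18$, there is a nonempty open set of pairs $(U,x_\star)\in\mathbb R^{m\times18}\times\mathbb R^8$, all with $\kappa(U)<3$, with the following property. For every $b\in UVx_\star+\ker U^T$, Algorithm 1 from the zero start never breaks down, and

$$\|x_{4j+2}-x_\star\|\ge(5/4)^j\|x_\star\|\qquad(j\ge0).$$

In particular, it diverges with positive probability when $U$ and $x_\star$ have independent standard normal entries.

**Proof.** We have $\|v_{17}\|^2=25$, $\|v_{18}\|^2=232$ and $\|V\|_F^2=273$. Hence $2I\preceq V^TV\preceq259I$, which gives $\kappa(V)<12$.

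Apply Lemma 3 with $J=\{1,\ldots,16\}$, $K=\{17,18\}$, $\omega=1/8$, and

$$\hat y=V\mathbf 1=(\mathbf 1,-2,-2),\qquad s=(\bar s+\mathbf e_1,\ \bar s-\mathbf e_1),\qquad\bar s=(0,1,1,-1,-1,1,1,-1)^T.$$

Its hypothesis holds, because the initial outer scores are $1$ on $J$ and $1/2$ on $K$.

Fix a small $\delta$. Consider the pairs $(U,x_\star)$ for which $(U^TU,Vx_\star)$ lies in an open neighborhood given by Lemma 3, with $\|U^TU-G_0\|_2<\delta$ and $\|x_\star-\mathbf 1\|<\delta$. For small $\gamma$ they form a nonempty open set, on which $\kappa(U)<3$. All implied constants below are absolute.

Put

$$u_1=(4,3,3,3,3,0,0,0)^T,\qquad u_2=(60,63,63,63,63,56,56,56)^T.$$

Table 1 lists four inner selections, all of them strict.

**Table 1.** Scores and thresholds, rounded to two decimals

| Residual | Scores on $J$ | Row 17 | Row 18 | Threshold | Block |
|---|---|---|---|---|---|
| $V\mathbf e_1$ | 1 at rows 1 and 9, otherwise 0 | 0.64 | 0.21 | 0.62 | $\{1,9,17\}$ |
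| $Vu_1$ | at most 16 | 0.16 | 17.66 | 16.53 | $\{18\}$ |
| $Vu_2$ | from 3136 to 3969 | 761.76 | 0 | 2125.18 | $J$ |
| $-\mathbf e_1+\mathbf e_9-7\mathbf e_{18}$ | 1 at rows 1 and 9, otherwise 0 | 0 | 0.21 | 0.59 | $\{1,9\}$ |

*Two amplifying steps.* Let $t$ be odd, and suppose the inner rule selects $J$. Suppose also that $d_{t-1}=E(u+O(\delta))$, where $E\ge1$ and $u$ is $\mathbf 1$ or $u_2/377$.

Lemma 2 applies with $\mu=2$ and $P=I$. By (11),

$$p=w_t(\bar s+O(\delta)),\qquad R^2=w_t^2(1+O(\delta)).$$

With $a=d_{t-1}-p$, it gives

$$d_t=p-R^2a/\|a\|^2=w_t(\bar s+O(\delta)).$$

The next outer step leaves $c^J$ unchanged and makes $c^K=O(\delta|w_t|)$. Therefore

$$r_{t+1}=w_t\bigl(-\mathbf e_1+\mathbf e_9-7\mathbf e_{18}+O(\delta)\bigr),$$

and the next inner block is $\{1,9\}$.

Apply Lemma 2 again, now with $P=\mathbf e_1\mathbf e_1^T$. Because $c^1$ and $c^9$ have not changed, the center is exactly $p^1\mathbf e_1$. The squared radius is $\tilde R^2=(c_t^1-c_t^9)^2/4=w_t^2(1+O(\delta))$. Since $d_t^1-p^1=-R^2a^1/\|a\|^2\ne0$, the step is defined and

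$$d_{t+1}^1=p^1+\frac{\tilde R^2}{R^2}\,\frac{\|a\|^2}{a^1}=E\left(\frac{\|u\|^2}{u^1}+O(\delta)\right).\tag{12}$$

The other coordinates of $d_{t+1}$ equal those of $d_t$, so they are $O(\delta)$.

*Two rotating steps.* Let $t\ge2$ be even, and suppose $d_t=E\mathbf e_1+O(\delta)$ with $E\ge1$. With zero outer error, the first two blocks of Table 1 act as follows:

$$\mathbf e_1\ \mapsto\ \mathbf e_1-\frac{2\mathbf e_1+4v_{17}}{26}=\frac{u_1}{13}\ \mapsto\ \frac1{13}\left(u_1-\frac8{29}v_{18}\right)=\frac{u_2}{377}.$$

The actual outer errors are $O(\delta)$. By homogeneity and (F2), we get $d_{t+2}=E(u_2/377+O(\delta))$, and the inner rule selects $J$ at the odd step $t+3$.

*Induction.* At step 1 the inner residual is $(\mathbf 1+O(\delta),0,0)$, so $J$ is selected. By (12), $d_2^1=8+O(\delta)>\|x_\star\|$. From then on, the rotating and amplifying pairs of steps alternate. Every four steps multiply the first coordinate of the error by

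$$\frac{\|u_2\|^2}{377\cdot60}+O(\delta)=\frac{83}{65}+O(\delta).$$

The other coordinates return to $O(\delta)$ in each cycle, so the error terms do not accumulate. For small $\delta$, the factor exceeds $5/4$. □

Theorem 4 uses the exact structure of $V$. When $V$ has one column, it can be perturbed as well.

**Theorem 5** Let $n=1$, $m\ge k\ge3$ and $\epsilon>0$. There is a nonempty open set of triples $(U,V,x_\star)$, all with $\kappa(U)<1+\epsilon$ and $x_\star\ne0$, with the following property. For every $b\in UVx_\star+\ker U^T$, Algorithm 1 from the zero start never breaks down, and $x_{2j}=0$ for all $j$.

**Proof.** Apply Lemma 3 with $J=\{1,2\}$, $s=(1,-1)^T$, $\hat y=\mathbf 1$, and $\omega<1$ close to $1$. The initial outer scores are $1$ on $J$ and $\omega$ on $K$, so its hypothesis holds. Restrict $V$ and $x_\star$ to within $\delta$ of $\mathbf 1$ and $1$. As before, this gives a nonempty open set. Implied constants may now depend on $k$.

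Let $t$ be odd and suppose $x_{t-1}=0$. The inner scores are $(x_\star-c_t^i/v_i)^2$, and $0<z_t\le1+O(\delta)$. Subtract $x_\star^2$ from every score and divide by $z_t(2-z_t)$. The threshold (4) undergoes the same increasing affine map.

By (11), the scores become $O(\delta)$ on $J$ and $-1+O(\delta)$ on $K$. The threshold becomes $-(k-2)/(2k)+O(\delta)$. Hence $J$ is selected.

Lemma 2 applies with $p=O(\delta|w_t|)$ and $R^2=w_t^2(1+O(\delta))$, so $d_t=O(\delta|w_t|)$. The next residual is $w_t(-\mathbf e_1+\mathbf e_2+O(\delta))$, and $J$ is selected again. The outer step has not changed $c^J$, so $p$ and $R$ are the same in both inner steps. The map $a\mapsto-R^2/a$ is an involution. Thus $d_{t+1}=d_{t-1}$, that is, $x_{t+1}=0$. □

**Remark 2** A run without breakdown always has $\liminf_t\|x_t-x_\star\|=0$. Otherwise $\|r_t\|$ and $\|\eta_t\|$ would stay bounded away from zero while $c_t\to0$. Then (6) and (7) would lower $\|d_t\|^2$ by a fixed amount at every late step, which is impossible. A test that stops at the first small value of RES, as in [5], can therefore report success on a divergent run.

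## 4. Examples

Both examples use the zero start and are calculated in exact arithmetic.

**Example 1** Here both condition numbers are arbitrarily close to one. Let $0<\gamma\le1/10$ and $x_\star=(1,0)^T$. Let $V$ have four rows $(1,0)$ and a fifth row $(\gamma,2)$, and take

$$G=I_5-\gamma(a\mathbf e_5^T+\mathbf e_5a^T),\qquad a=\mathbf e_1-\mathbf e_2.$$

The outer rule first selects $\{1,2,3,4\}$ and then alternates between $\{5\}$ and $\{1,2\}$. At steps $2j+1$ and $2j+2$, the first four outer errors are $(w,-w,0,0)$, where $w=\gamma^2(2\gamma^2)^j$. The fifth is $w/\gamma$ at the former step and $2\gamma w$ at the latter.

Suppose $d_{2j}=(E,0)^T$ with $E\ge1$. The inner rule selects $\{1,2,3,4\}$, and Lemma 2 sends $E$ to $-w^2/(2E)$. It then selects $\{1,2\}$, which sends this value to $2E$. Hence

$$x_{2j}=(1-2^j,\ 0)^T,$$

while $\kappa(U)$ and $\kappa(V)$ tend to $1$ as $\gamma\to0$.

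**Example 2** For fixed factors of full column rank, the number of iterations before the first small value of RES can be unbounded. For small $h>0$, take

$$U=\operatorname{diag}(2,1,4,1),\qquad V=\begin{pmatrix}1&0&0\\1&0&0\\2&1&0\\0&0&3\end{pmatrix},\qquad x_\star=(4+2h,\ -3-4h,\ 0)^T.$$

The outer iteration makes coordinates $3,1,2$ exact in turn. We get $x_1=(2,1,0)^T$ and $r_2=(2+2h,-2,0,0)^T$. The inner blocks at steps 2, 3 and 4 are $\{1,2\}$, $\{1,2,3\}$ and $\{1,2\}$, and they give

$$d_2=-\frac4h\mathbf e_1+O(1),\qquad d_3=-\frac2{5h}(1,-3,0)^T+O(1),\qquad d_4=\left(\frac6{5h}+O(1)\right)\mathbf e_2.$$

Afterwards the blocks $\{3\}$ and $\{1,2\}$ alternate, and each step multiplies $\|d_t\|$ by $2/\sqrt5$. Reaching $\mathrm{RES}<1/2$ therefore takes $\Theta(\ln(1/h))$ iterations.

## 5. Conclusion

The convergence theory of GBRGS-RK extends to all admissible data exactly when $\ker V^T$ contains no flat vector. This includes every $V$ of full row rank and most slightly tall Gaussian matrices. For full row rank and fixed $U$, the orders $\kappa(V)^2$ for the peak of RES and $\kappa_F(V)^2\ln\kappa_F(V)$ for the iteration count cannot be lowered in general. With dependent rows, the method can diverge exponentially on well-conditioned systems. The cap $\alpha_t\le1/\min_i\|v_i\|^2$ restores linear convergence at the cost of one comparison per step.

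Two questions remain open. We do not know whether convergence can fail on an open set of triples $(U,V,x_\star)$ when $n\ge2$. We also do not know whether the two regimes of Corollary 1 meet at a single critical ratio $k/n$.
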